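# Global Stability of Innovation Adoption on Multilayer Networks with Small Transition Rates and Weak or Slow Opinion Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adoption-opinion model of Alutto, Xu, Dabbene, Ishii and Ravazzi, which couples susceptible-adopter-dissatisfied dynamics with Friedkin–Johnsen opinions. We prove two global stability theorems that allow any strongly connected physical network and any ratios among the transition rates. Both require that the rates per time step satisfy an explicit smallness condition and that opinions stay away from full approval. First, under an explicit bound on the feedback from adoption to opinions, the local invasion threshold is global. At or below it adoption vanishes, and above it every trajectory with some adopters converges to the same equilibrium. Second, for feedback of any strength, if opinions evolve slowly enough and two borderline cases are excluded, the equilibrium equations give necessary and sufficient conditions for global stability. Examples show that the earlier uniqueness criterion is incorrect, and that a unique positive equilibrium can be unstable when the feedback is neither weak nor slow.

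## I. Introduction

An innovation spreads through contact with its users, at a pace that depends on what people think of it. Imitation is central to the Bass model [3], while the Friedkin–Johnsen model [4] describes opinions shaped by peers and by fixed predispositions. Building on the epidemic model of [5], Alutto et al. [1] combined these mechanisms on a two-layer network.

Their analysis uses a reproduction number $\rho(M(x))$, evaluated at the lower and upper asymptotic opinion bounds $x^*$ and $x^\diamond$. Adoption vanishes if $\rho(M(x^\diamond))<1$ [1, Theorem 1], and an equilibrium with adopters exists if $\rho(M(x^*))>1$ [1, Theorem 2(i)]. Theorem 2(ii) of [1] asserts uniqueness and global stability of this equilibrium under a further inequality, and Remark 4 there leaves the remaining cases open. Another criterion appears in [2]. We show in Section IV that the first criterion is insufficient and that the second is never met.

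Related results do not settle the question. Convergence under weak feedback is proved in [6] for competing technologies, in a model that never replenishes susceptibles and has no invasion threshold. With constant opinions, the present model is a discrete-time SIRS network with vaccination. In continuous time, the Lyapunov method of [7] was extended to SIRS networks under a restriction on the loss of immunity [8]. For general SIRS networks, Gatti and Como [9] prove local stability and conjecture global stability.

This paper makes four contributions. First, we strengthen the extinction theorem of [1] with no additional hypothesis (Section III-A). Second, for small rates, weak feedback and $x^\diamond<\mathbf 1$, we prove that $\rho(M(x^*))=1$ is an exact global threshold (Section III-C). Third, for small rates, $x^\diamond<\mathbf 1$ and sufficiently slow opinions, we characterize global stability at every feedback strength, outside two borderline cases (Section III-D). Fourth, we answer the open question of [1] negatively, for both uniqueness and stability (Section IV).

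*Notation:* Vector inequalities are entrywise, $\rho$ is the spectral radius, and $z^+$ is the value of $z$ at the next time step. Put $D(p,q):=q-p-p\ln(q/p)$ for $p,q>0$, and $D(0,q):=q$. This function is jointly convex, and Taylor's formula in $p$ gives
$$\frac{(p-q)^2}{2\max\{p,q\}}\le D(p,q)\le\frac{(p-q)^2}{2\min\{p,q\}},\qquad p,q>0. \tag{1}$$

## II. Model Description

### A. Adoption dynamics

Each of $n$ communities has fractions $s_i,a_i,d_i$ of susceptible, adopting and dissatisfied individuals, which sum to one, and an opinion $x_i\in[0,1]$. With $h:=Wa$, the model of [1] is
$$\begin{aligned}
s_i^+&=s_i-\beta_ix_is_ih_i+\gamma_ix_id_i-\theta_i(1-x_i)s_i,\\
a_i^+&=(1-\delta_i)a_i+\beta_ix_is_ih_i,\\
d_i^+&=(1-\gamma_ix_i)d_i+\theta_i(1-x_i)s_i+\delta_ia_i,
\end{aligned}\tag{2}$$
where $\beta_i,\gamma_i,\theta_i\in(0,1)$ and $\delta_i\in(0,1]$.

### B. Opinion dynamics

Let $\Lambda=\mathrm{diag}(\lambda)$ and $\Xi=\mathrm{diag}(\xi)$, with $\lambda_i,\xi_i\ge0$ and $\lambda_i+\xi_i\le1$. Given predispositions $x^0\in[0,1]^n$, opinions follow
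$$x^+=(I-\Lambda-\Xi)x^0+\Lambda\tilde Wx+\Xi Wa. \tag{3}$$
In [1] the initial opinion equals $x^0$. Here it is arbitrary.

### C. Coupled model

The following assumption, taken from [1], holds throughout.

**Assumption 1.** The matrices $W,\tilde W$ are row-stochastic and $W$ is irreducible. For every $i$, we have $\lambda_i>0$, $\gamma_i+\theta_i<1$ and $\beta_i+\theta_i<1$. In the graph of $\tilde W$, every node reaches some $j$ with $\lambda_j+\xi_j<1$ and $x_j^0>0$.

By [1, Section II], the set of admissible states $z=(a,d,x)$ is invariant and $\rho(\Lambda\tilde W)<1$. Define
$$x^*:=(I-\Lambda\tilde W)^{-1}(I-\Lambda-\Xi)x^0,\quad K:=(I-\Lambda\tilde W)^{-1}\Xi W,\quad x^\diamond:=x^*+K\mathbf 1 .$$
Then $\mathbf 0<x^*\le x^\diamond\le\mathbf 1$. Moreover, $x^+-x^*\ge\Lambda\tilde W(x-x^*)$ and $x^+-x^\diamond\le\Lambda\tilde W(x-x^\diamond)$. Hence, for every $\varsigma>0$, opinions eventually enter the forward invariant box
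$$\mathcal B_\varsigma:=\{x:\ x^*-\varsigma\mathbf 1\le x\le x^\diamond+\varsigma\mathbf 1\}.$$

Sections III-C and III-D also use the next assumption, which holds whenever $x^0<\mathbf 1$.

**Assumption 2.** $x^\diamond<\mathbf 1$.

## III. Equilibrium and Stability Analysis

An equilibrium is adoption-free (AFE) if $a=\mathbf 0$, and adoption-diffused (ADE) otherwise. The AFE is *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts all states. An ADE is GAS if it is Lyapunov stable and attracts all states with $a\ne\mathbf 0$.

### A. Adoption-free equilibrium

Let $\Delta=\mathrm{diag}(\delta)$ and
$$\phi_i(x_i):=\gamma_ix_i+\theta_i(1-x_i),\quad r_i(x_i):=\frac{\beta_i\gamma_ix_i^2}{\delta_i\phi_i(x_i)},\quad M(x):=I-\Delta+\Delta\,\mathrm{diag}(r(x))W .$$
This is the matrix $M$ of [1], and each $r_i$ is increasing. For $x>\mathbf 0$, applying $M(x)$ to the Perron vector of $\mathrm{diag}(r(x))W$ shows that $\rho(M(x))-1$ and $\rho(\mathrm{diag}(r(x))W)-1$ have the same sign. The unique AFE has $x=x^*$ and $s_i=\gamma_ix_i^*/\phi_i(x_i^*)$.

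We begin with a monotone comparison argument of the kind found in [11]. Dropping the community index, put $F=\beta xh$, $g=\gamma x$ and $v=\theta(1-x)$, and couple (3) with
$$a^+=\max\{1-\delta,F\}a+Fs,\qquad d^+=(1-g)d+vs+\min\{\delta,v\}a, \tag{4}$$
where $s=1-a-d$.

**Proposition 1.** If (3)–(4) has no equilibrium with $a\neq\mathbf 0$, then the AFE of (2)–(3) is GAS. This hypothesis holds whenever $\rho(M(x^\diamond))<1$. It is also necessary if $\delta_i\le\min\{1-\beta_i,\theta_i(1-x_i^\diamond)\}$ for all $i$.

*Proof.* Order states by $(a,-d,x)$. The map (4) preserves the state space, dominates (2), and is monotone in $(F,g,-v)$. For fixed rates it is monotone in the state, because
$$a^+=\max\{1-\delta-F,0\}a+F(1-d),\quad d^+=(1-g-v)d+v-\max\{v-\delta,0\}a .$$
Its orbit from $(\mathbf 1,\mathbf 0,\mathbf 1)$ therefore decreases to an equilibrium and dominates every orbit of (2)–(3). Under the hypothesis, $a(t)\to\mathbf 0$ uniformly in the initial state. The stable linear recursions for $x$ and then $d$ give uniform convergence to the AFE. Together with continuity, this implies stability.

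At an equilibrium of (3)–(4) we have $x\le x^\diamond$ and $vs\le gd$, so $s\le g/(g+v)$. If $F\le1-\delta$, then $a=Fs/\delta\le r(x)h$. Otherwise $v<1-F<\delta$, so $1-d=g/(g+v)$ and $a=F(1-d)\le r(x)h$. Thus $a\le\mathrm{diag}(r(x^\diamond))Wa$, which forces $a=\mathbf 0$ when $\rho(M(x^\diamond))<1$.

Under the last condition of the statement, the two systems have the same equilibria. ∎

**Remark 1.** The improvement over [1, Theorem 1] is strict. Take $n=1$, $x^*=0.1$, $K=0.8$, $\gamma=\theta=0.4$, $\delta=0.025$ and $\beta=7\delta$. An ADE would require $7(0.1+0.8a)^2(1-a)\ge1$, but the left side is at most $0.945$. The AFE is thus GAS although $r(x^\diamond)=5.67$.

### B. Adoption-diffused equilibria

Define
$$G_i(x,a):=\frac{r_i(x_i)h_i}{1+\left(1+\frac{\delta_i}{\gamma_ix_i}\right)r_i(x_i)h_i},\qquad T(a):=G(x^*+Ka,a).$$
Taking reciprocals shows that $G$ is nondecreasing in both arguments. Hence $T$ is a nondecreasing self-map of $[0,1]^n$.

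**Proposition 2.** The following hold.

(i) Equilibria correspond bijectively to fixed points of $T$, and nonzero fixed points are positive.

(ii) If $a\le T(a)$, then $a$ lies below a fixed point.

(iii) If $\rho(M(x^*))>1$, every $a>\mathbf 0$ with $T(a)\le a$ lies above a positive fixed point. In particular, an ADE exists.

*Proof.* The equilibrium equations for $x$ and $d$ give $x=x^*+Ka$ and $\phi_is_i=\gamma_ix_i-(\gamma_ix_i+\delta_i)a_i$. The remaining equation becomes $a=T(a)$, and its solutions have $s,d\ge\mathbf 0$. At a fixed point, $a_i=0$ implies $h_i=0$, so irreducibility gives (i).

For (ii), the iterates of $a$ increase to a fixed point.

For (iii), let $u>\mathbf 0$ be the Perron vector of $T'(\mathbf 0)=\mathrm{diag}(r(x^*))W$. For small $\varsigma>0$ we have $\varsigma u\le a$ and $\varsigma u\le T(\varsigma u)$. The iterates of $\varsigma u$ increase and stay below $a$. Existence follows by taking $a=\mathbf 1$. ∎

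### C. Global stability under weak feedback

Let Assumption 2 hold and fix an equilibrium $\bar z$. Bars denote equilibrium values, and tildes on state variables denote deviations, such as $\tilde s=s-\bar s$. Since $\mathbf 0<\bar x<\mathbf 1$, equation (2) gives $\bar s,\bar d>\mathbf 0$. From now on,
$$b_i:=\beta_i\bar x_i,\quad g_i:=\gamma_i\bar x_i,\quad v_i:=\theta_i(1-\bar x_i),\quad \tau:=\max_i\max\{\beta_i,\gamma_i,\theta_i,\delta_i/\bar d_i\}.$$

Fix a community and drop its index. The equilibrium flows are $f:=\delta\bar a=b\bar s\bar h$ and $e:=v\bar s$, and they satisfy $g\bar d=f+e$. Define
$$c:=\frac{f+e}{\delta+e}\in(0,1),\qquad V:=D(\bar s,s)+D(\bar a,a)+c\,D(\bar d,d).$$
Functions of this type go back to Volterra and Goh [10], and their weighted summation over a network follows [7]. The weight $c$ is chosen so that
$$(1-c)g=c\delta(1+\bar s/\bar d). \tag{5}$$
We also write
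$$\sigma=\frac s{\bar s},\quad \eta=\frac d{\bar d},\quad y=\frac x{\bar x},\quad w=\frac{1-x}{1-\bar x},\quad p=c\big(\delta(1-s)+e\big)=f+e-c\delta s .$$

**Lemma 1.** Let $\tau<1/2$, $s,d>0$ and $0<x<1$. If $\bar z$ is an ADE, let also $a,h>0$. Then
$$V^+-V\le N-c\delta D(s,\bar s)-(1-c)vD(\bar s,s)+E+\frac{\bar sU^2+c\bar dZ^2}{2(1-2\tau)}, \tag{6}$$
where
$$\begin{aligned}
N&=b\bar sD(\bar h,h)-\delta D(\bar a,a),\\
E&=(f+p)D(1,y)+ceD(1,w)+(y-1)(b\bar s\tilde h-c\delta\tilde a)-(1-c)v(w-1)\tilde s,\\
U&=-c\delta\tilde s/\bar s+c\delta\tilde d/\bar d-b\tilde h+(y-1)(c\delta\eta-bh)-v(w-1),\\
Z&=-\delta\tilde s/\bar d-g(y-1).
\end{aligned}$$

*Proof.* Conservation of mass gives
$$V-V^+=(1-c)(d^+-d)+\bar s\ln\frac{s^+}s+\bar a\ln\frac{a^+}a+c\bar d\ln\frac{d^+}d,$$
where the term containing $\bar a$ is zero at the AFE. We bound the three logarithms separately.

At an ADE, $a^+/a=1-\delta+\delta y\sigma(h/\bar h)(\bar a/a)$. Concavity yields
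$$\bar a\ln(a^+/a)\ge f\ln(y\sigma)+b\bar s\tilde h-\delta\tilde a-N. \tag{7}$$
At the AFE, both sides of (7) vanish.

Next, let $u_1,u_2>0$ and $l_0,l_1,l_2\ge0$, with $l_0\le2\tau$ and $l:=l_1+l_2\le2\tau$. Jensen's inequality with weights $1-l,l_1,l_2$, the identity $(1-l)\ln\frac{1-l_0}{1-l}=l-l_0-D(1-l,1-l_0)$, and (1) give
$$\ln(1-l_0+l_1u_1+l_2u_2)\ge l_1\ln u_1+l_2\ln u_2+(l-l_0)-\frac{(l-l_0)^2}{2(1-2\tau)}. \tag{8}$$
We apply (8) to the decompositions
$$\frac{s^+}s=1-(byh+vw)+\frac p{\bar s}\cdot\frac{y\eta}\sigma+(c\delta y\eta)\cdot1,$$
$$\frac{d^+}d=1-(\delta+gy)+\frac{\delta(1-s)}{\bar d}\cdot\frac1\eta+\frac e{\bar d}\cdot\frac{w\sigma}\eta .$$
In both cases $l_0\le2\tau$. In the first, $l-l_0=U$ and $l\le b\bar h+v+\gamma xd\le2\tau$, because $p$ and $c\delta$ are at most $f+e$. In the second, $l-l_0=Z$ and $l\le\delta/\bar d+g\le2\tau$.

When the three bounds are added, the terms in $\ln\eta$ cancel. Writing $\mathcal R$ for the last term of (6), we obtain
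$$\begin{aligned}
V-V^++N+\mathcal R\ge{}&(1-c)(d^+-d)+b\bar s\tilde h-\delta\tilde a+\bar sU+c\bar dZ\\
&+(f+p)\ln y+ce\ln w+\big(c\delta s-(1-c)e\big)\ln\sigma .
\end{aligned}$$
Substitute $\ln y=y-1-D(1,y)$, the same identity for $w$, and
$$s\ln\sigma=\tilde s+D(s,\bar s),\qquad e\ln\sigma=v\tilde s-vD(\bar s,s),$$
$$d^+-d=\delta\tilde a+v\tilde s-g\tilde d+\psi,\qquad \psi:=(w-1)vs-(y-1)gd. \tag{9}$$
By (5), the terms containing none of $D$, $y-1$ and $w-1$ sum to $-c\delta(\tilde s+\tilde a+\tilde d)=0$. The coefficient of $w-1$ is $(1-c)vs-e+ce=(1-c)v\tilde s$. Again by (5), the coefficient of $y-1$ is
$$-(1-c)gd+c\delta\bar s\eta-b\bar sh-c(f+e)+f+p=c\delta\tilde a-b\bar s\tilde h .$$
This proves (6). ∎

We now take $\bar z$ to be the AFE if $\rho(M(x^*))\le1$, and any ADE otherwise. Put $\omega_i:=b_i\bar s_i/\delta_i$. At the AFE we have $\omega=r(x^*)$, and at an ADE we have $\mathrm{diag}(\omega)W\bar a=\bar a$. In both cases the left Perron vector $\pi>\mathbf 0$ of $\mathrm{diag}(\omega)W$ satisfies
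$$\sum\nolimits_i\pi_i\omega_iW_{ij}\le\pi_j\quad\text{for all }j. \tag{10}$$
Let $\Pi=\mathrm{diag}(\pi)$ and
$$\chi_i:=\min\{x_i^*,1-x_i^\diamond\},\qquad q_i:=\max\Big\{1,\sqrt{b_i/\delta_i},\sqrt{g_i/\delta_i},v_i/\delta_i\Big\}.$$
The *feedback gain* $\kappa$ and the *damping margin* $\mu\in(0,1]$ are
$$\kappa:=\big\|\Pi^{1/2}\mathrm{diag}(q_i/\chi_i)K\,\Pi^{-1/2}\big\|_2,\qquad
\mu:=\min_i\min\Big\{\max\Big\{\bar a_i,\frac{v_i}{\delta_i}\Big\},\Big(\frac{g_i+\delta_i}{g_i+v_i}\Big)^2\Big\}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, choose $\bar z$ as above, and suppose that
$$8\kappa+15\tau<\mu. \tag{11}$$

(i) If $\rho(M(x^*))\le1$, the AFE is GAS.

(ii) If $\rho(M(x^*))>1$, then $\bar z$ is the only ADE and it is GAS.

*Proof.* Replace every $\chi_i$ by $\chi_i-\varsigma>0$, with $\varsigma>0$ so small that (11) still holds. Once opinions lie in $\mathcal B_\varsigma$, we have $d>\mathbf 0$ after one step and $s>\mathbf 0$ after two. In case (ii), positive entries of $a$ stay positive because $\delta_i<1$, and positivity spreads by irreducibility. Lemma 1 therefore applies from some time $t_0$ on. For initial states near $\bar z$ we may take $t_0=0$.

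Let $\mathcal V:=\sum_i\pi_iV_i/\delta_i$, and let $\|\cdot\|$ be the $\ell^2$ norm over $t_0\le t\le t_1$. The letter $C$ denotes a constant multiple of $\mathcal V(t_0)^{1/2}+|\tilde z(t_0)|$. The constant may change from line to line, but depends neither on $t_1$ nor on the trajectory. Put
$$o_i:=q_i|\tilde x_i|/\chi_i,\qquad k_i:=c_i+(1-c_i)v_i/\delta_i,$$
$$\mathsf S^2:=\sum_i\pi_ik_i\|\tilde s_i\|^2,\qquad \mathsf A^2:=\sum_i\pi_i\|\tilde a_i\|^2,\qquad \mathsf X^2:=\sum_i\pi_i\|o_i\|^2 .$$

*Step 1: network and feedback terms.* Convexity and (10) give
$$\sum_i\pi_iN_i/\delta_i\le0,\qquad \sum_i\pi_i\omega_i\|\tilde h_i\|^2\le\mathsf A^2. \tag{12}$$
By (1), the two negative terms in (6) sum to at most $-\delta k\tilde s^2/2$.

On $\mathcal B_\varsigma$ we have $|y-1|,|w-1|\le o/q$ and, by (1), $D(1,y),D(1,w)\le o^2/(2q^2)$. Moreover, $f+p+ce\le2\max\{\delta,v\}\le2\delta q^2$, $\omega\le q\sqrt\omega$ and $(1-c)v/\delta\le q\sqrt k$. Hence
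$$E/\delta\le o\big(o+\sqrt\omega\,|\tilde h|+|\tilde a|+\sqrt k\,|\tilde s|\big). \tag{13}$$

*Step 2: linear estimates.* Equation (9) reads
$$\tilde d^+=(1-\delta-g)\tilde d+(v-\delta)\tilde s+\psi,\qquad |\psi|\le\max\{g,v\}\,o/q\le(\delta+g)o .$$
Therefore
$$\|\tilde d\|\le\frac{|v-\delta|\,\|\tilde s\|+\|\psi\|}{\delta+g}+C. \tag{14}$$
The transfer function from $\tilde s$ to $-\tilde a=\tilde s+\tilde d$ is $(\zeta-1+g+v)/(\zeta-1+g+\delta)$. On $|\zeta|=1$, its squared modulus is a fractional linear function of $\operatorname{Re}\zeta$. Its $\ell^2$ gain is thus
$$\ell=\max\Big\{\frac{g+v}{g+\delta},\frac{2-g-v}{2-g-\delta}\Big\},$$
and $\|\tilde a\|\le\ell\|\tilde s\|+\|o\|+C$.

If $v\le\delta$, then $\ell\le1/(1-\tau)$ and $k\ge\max\{c,v/\delta\}\ge\mu$, since $c\ge\bar a$. If $v>\delta$, then $\ell\le\mu^{-1/2}$ and $k\ge1$. Consequently,
$$\mathsf A\le\frac{\mathsf S}{(1-\tau)\sqrt\mu}+\mathsf X+C .$$
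Taking norms entrywise in $\tilde x^+=\Lambda\tilde W\tilde x+\Xi W\tilde a$, and using $(I-\Lambda\tilde W)^{-1}\ge0$, gives $\|\tilde x_i\|\le\sum_jK_{ij}\|\tilde a_j\|+C$. Thus $\mathsf X\le\kappa\mathsf A+C$. With $\mathsf Y:=\mathsf S/[(1-\tau)(1-\kappa)\sqrt\mu]$, we conclude that
$$\mathsf S\le(1-\kappa)\mathsf Y,\qquad \mathsf A\le\mathsf Y+C,\qquad \mathsf X\le\kappa\mathsf Y+C. \tag{15}$$

*Step 3: the quadratic remainder.* We claim that
$$\begin{aligned}
\sqrt{\bar s/\delta}\,\|U\|&\le\sqrt\tau\big(\sqrt\omega\|\tilde h\|+2\sqrt k\|\tilde s\|+3\|o\|\big)+C,\\
\sqrt{c\bar d/\delta}\,\|Z\|&\le\sqrt\tau\big(\sqrt k\|\tilde s\|+\|o\|\big).
\end{aligned}\tag{16}$$
We use the inequalities
$$c\le k,\quad c\delta/\bar s\le\tau,\quad c\delta/\bar d\le g,\quad v\bar s\le g\bar d,\quad \max\{b,g,v\}\le q\sqrt{\tau\delta}.$$
After multiplication by $\sqrt{\bar s/\delta}$, the coefficients of $\tilde h$ and $\tilde s$ in $U$ have moduli at most $\sqrt{\tau\omega}$ and $\sqrt{\tau c}$. Through (14), the term in $\tilde d$ contributes another multiple of $\|\tilde s\|$, whose squared coefficient is at most
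$$c\,\frac{g\bar s\max\{v,\delta\}^2}{\bar d(\delta+g)^2}\le c\max\{v,\delta/\bar d\}\le c\tau .$$
The terms in $\psi$, $y-1$ and $w-1$ each contribute at most $\sqrt\tau\|o\|$. This proves the first bound. The second follows from $\delta/\bar d\le\tau$ and $g\le q\sqrt{\tau\delta}$.

*Step 4: summation.* Multiply (6) by $2\pi_i/\delta_i$ and sum over communities and times. Using $\mathcal V\ge0$, (12), (13) and (16), we get
$$\mathsf S^2\le C^2+2\mathsf X(\mathsf X+2\mathsf A+\mathsf S)+\frac{\tau}{1-2\tau}\Big[(\mathsf A+2\mathsf S+3\mathsf X+C)^2+(\mathsf S+\mathsf X)^2\Big].$$
Since $\kappa<1/8$ and $\tau<1/15$, we have $((3+\kappa)^2+1)/(1-2\tau)<13$. By (15), the right side is at most $(6\kappa+13\tau)\mathsf Y^2+C\mathsf Y+C^2$. The left side is at least $(\mu-2\kappa-2\tau)\mathsf Y^2$. Hence
$$(\mu-8\kappa-15\tau)\mathsf Y^2\le C\mathsf Y+C^2,$$
and so $\mathsf Y\le C$. Letting $t_1\to\infty$ gives
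$$\sum_{t\ge t_0}|\tilde z(t)|^2\le\mathrm{const}\cdot\big(\mathcal V(t_0)+|\tilde z(t_0)|^2\big). \tag{17}$$
This proves convergence, and therefore uniqueness in case (ii). With $t_0=0$ it also proves Lyapunov stability. ∎

**Remark 2.** Multiplying all transition rates by a common factor amounts to changing the sampling period of (2). This rescales $\tau$ and leaves the equilibria, $\kappa$ and $\mu$ unchanged. Thus (11) excludes no network and no ratio of rates.

The constants can also be bounded without computing an equilibrium. Put $\nu_i:=\min\{\delta_i,\theta_i(1-x_i^\diamond)\}$. From $\gamma_i\bar d_i\ge\nu_i(1-\bar d_i)$ we obtain $1/\bar d_i\le1+\gamma_i/\nu_i$. Hence
$$\tau\le\tau^\diamond:=\max_i\max\Big\{\beta_i,\theta_i,\delta_i\Big(1+\frac{\gamma_i}{\nu_i}\Big)\Big\},\qquad
\mu\ge\mu^\diamond:=\min_i\min\Big\{\frac{\nu_i}{\delta_i},\frac{\delta_i^2}{\theta_i^2}\Big\}.$$
The next result shows that the admissible feedback does not shrink to zero near the threshold.

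**Corollary 1.** Fix $W$, $R\ge1$ and $\chi_0\in(0,1/2]$. There is $k_0>0$, depending only on these data, with the following property. Suppose that:

- within each community, any two transition rates differ by a factor of at most $R$;
- all transition rates are at most $\chi_0^2/(60R^3)$;
- $\chi_i\ge\chi_0$ for all $i$, and $\|x^\diamond-x^*\|_\infty\le k_0$.

Then the AFE is GAS if $\rho(M(x^*))\le1$, and there is a unique, GAS ADE otherwise.

*Proof.* We have $\mu^\diamond\ge\chi_0/R^2$ and $1+\gamma_i/\nu_i\le2R/\chi_0$, so $15\tau^\diamond\le\mu^\diamond/2$. The inequality $\max\{\beta_i,\theta_i\}\bar s_i\ge g_i\bar d_i$ gives $\omega_i\ge\chi_0^3/(2R^3)$. Applying (10) along paths then bounds $\pi_{\max}/\pi_{\min}$ in terms of $W,R,\chi_0$. Finally, $q_i\le R$ and $\|K\|_\infty\le k_0$, so $\kappa\le(n\pi_{\max}/\pi_{\min})^{1/2}Rk_0/\chi_0$. For small $k_0$, (11) holds. ∎

### D. Global stability under slow opinions

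We now allow feedback of any strength and vary its speed. For $\varepsilon\in(0,1]$, consider
$$x^+=x+\varepsilon\big[(\Lambda\tilde W-I)(x-x^*)+\Xi Wa\big]. \tag{18}$$
For $\varepsilon=1$ this is (3). For every $\varepsilon$ it is an instance of (3), with $\Lambda\tilde W$ replaced by $(1-\varepsilon)I+\varepsilon\Lambda\tilde W$ and $\Xi$ by $\varepsilon\Xi$. The quantities $x^*,x^\diamond,K,T$, and hence the equilibria, do not depend on $\varepsilon$.

The idea of exploiting a monotone slow system appears in [12], and the local step below is the usual composite Lyapunov argument [13]. Theorem 1 supplies the global stability of the fast system.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $15\tau^\diamond<\mu^\diamond$. Suppose that $\rho(M(x^*))\ne1$ and that $\rho(T'(\bar a))\ne1$ at every ADE. Then there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the system (2), (18) has the following properties.

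(i) The AFE is GAS if and only if there is no ADE.

(ii) There is a GAS ADE if and only if $\rho(M(x^*))>1$ and the ADE is unique.

*Proof.* Necessity follows because other equilibria are not attracted, and because the Jacobian at the AFE is Schur stable when $\rho(M(x^*))<1$ [1, proof of Proposition 4].

For sufficiency, let $\bar z$ be the AFE in case (i) and the unique ADE in case (ii). Then $\bar a$ is the largest fixed point of $T$. If $\rho(T'(\bar a))>1$, a small displacement along the Perron vector and Proposition 2(ii) would produce a larger one. Hence $\rho(T'(\bar a))<1$. In case (i), this means $\rho(M(x^*))<1$.

Choose $\varsigma>0$ so that $\mathcal B_\varsigma\subset(0,1)^n$ and $15\tau^\diamond<\mu^\diamond$ still holds with $x^\diamond+\varsigma\mathbf 1$ in place of $x^\diamond$. In case (ii), require also $\rho(M(\underline x))>1$, where $\underline x:=x^*-\varsigma\mathbf 1$.

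*Step 1: frozen opinions.* System (2) with a constant opinion $x\in\mathcal B_\varsigma$ is a special case of the model with $\kappa=0$. By Theorem 1 it has a GAS equilibrium, whose adoption vector $\mathcal A(x)$ is the largest fixed point of $G(x,\cdot)$. By Proposition 2(ii), $\mathcal A$ is nondecreasing.

Attraction is uniform on compact subsets of the basin. Therefore a frozen orbit defined for all $t\le0$ either equals this equilibrium or satisfies $a(t)\to\mathbf 0$ as $t\to-\infty$. If $\rho(M(x))\le1$, the first alternative always holds.

*Step 2: persistence in case (ii).* For $x\ge\underline x$,
$$s_i^+\ge(1-\phi_i(\underline x_i))s_i+\gamma_i\underline x_i-2\|a\|_\infty .$$
Let $u\ge\mathbf 1$ be a left Perron vector of $M(\underline x)$, and put $P=u^\top a$. If $P$ stays small for long enough, this recursion bounds $s_i$ below by a number arbitrarily close to $\gamma_i\underline x_i/\phi_i(\underline x_i)$. So there are $P_0>0$, $m\in\mathbb N$ and $\varrho>1$, independent of $\varepsilon$, such that $P(t+1)\ge\varrho P(t)$ whenever $P\le P_0$ at times $t-m,\dots,t-1$.

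Also, $P^+\ge(1-\delta_{\max})P$ at all times. Thus every trajectory with $a(0)\ne\mathbf 0$ satisfies
$$\liminf_{t\to\infty}P(t)\ge(1-\delta_{\max})^{m+1}P_0>0. \tag{19}$$

*Step 3: a basin independent of $\varepsilon$.* Let $J$ be the Jacobian of the frozen system at $\bar z$. In case (i), $J$ is block triangular and Schur stable. In case (ii), $\mathcal V=O(|\tilde z|^2)$. Linearizing (17) for the frozen system over each finite horizon then gives $\sum_t|J^tu|^2\le\mathrm{const}\,|u|^2$ for all $u$. So $J$ is again Schur stable.

The frozen equilibrium therefore extends to a smooth branch $\varphi(x)$ near $\bar x$. Let $G_x,G_a\ge0$ be the partial derivatives of $G$ at $(\bar x,\bar a)$, so that $T'(\bar a)=G_a+G_xK$. Along the branch, the bracket in (18) has derivative
$$H=\Lambda\tilde W-I+\Xi W(I-G_a)^{-1}G_x .$$
Choose $u>\mathbf 0$ with $T'(\bar a)u<u$, and put $u':=Ku+\varsigma'(I-\Lambda\tilde W)^{-1}\mathbf 1$. For small $\varsigma'>0$ we have $G_au+G_xu'\le u$, and hence $Hu'\le-\varsigma'\mathbf 1$. Note also that $I+\varepsilon H\ge0$.

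Measure $\tilde x$ in the maximum norm weighted by $u'$, and $\hat z:=(a,d)-\varphi(x)$ in a norm in which $J$ contracts. On a fixed neighborhood of $\bar z$, there are $c_0,L>0$ such that
$$|\hat z^+|\le(1-2c_0)|\hat z|+L\varepsilon(|\hat z|+|\tilde x|),\qquad |\tilde x^+|\le(1-2c_0\varepsilon)|\tilde x|+L\varepsilon|\hat z| .$$
For small $\varepsilon$, the function $|\tilde x|+(c_0/L)|\hat z|$ contracts by the factor $1-c_0\varepsilon$. Thus $\bar z$ is stable and attracts an open neighborhood that does not depend on $\varepsilon$.

*Step 4: global attraction.* Suppose that, for a sequence $\varepsilon_j\to0$, there are trajectories that do not converge to $\bar z$, with $a(0)\ne\mathbf 0$ in case (ii). Let $\Omega_j$ be their $\omega$-limit sets. Each point of $\Omega_j$ has a backward orbit in $\Omega_j$. Along a subsequence, the entrywise maxima and minima of $x$ over $\Omega_j$ converge to vectors $x^{\max},x^{\min}\in[x^*,x^\diamond]$.

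Fix $i$, and take a backward orbit in $\Omega_j$ that ends at a maximizer of $x_i$. Since $x_i(0)\ge x_i(-t_1)$, for every $t_1\ge1$ we have
$$\frac1{t_1}\sum_{t=-t_1}^{-1}\big[(\Lambda\tilde W-I)(x(t)-x^*)+\Xi Wa(t)\big]_i\ge0 .$$
By diagonal extraction, these orbits converge to a frozen backward orbit. Its opinion is at most $x^{\max}$, with equality in entry $i$. Let $j\to\infty$ and then $t_1\to\infty$. By Step 1,
$$x_i^{\max}-x_i^*\le\big[\Lambda\tilde W(x^{\max}-x^*)+\Xi W\mathcal A(x^{\max})\big]_i .$$
As $i$ was arbitrary, $x^{\max}\le x^*+K\mathcal A(x^{\max})$. It follows that $\mathcal A(x^{\max})\le T(\mathcal A(x^{\max}))$. Proposition 2(ii) gives $\mathcal A(x^{\max})\le\bar a$, and so $x^{\max}\le\bar x$.

In case (i), we already have $x^{\min}\ge x^*=\bar x$. In case (ii), (19) and Step 1 show that every limiting backward orbit is a positive frozen equilibrium. The same argument at minimizers then gives $x^{\min}\ge x^*+K\mathcal A(x^{\min})$. Proposition 2(iii) and uniqueness give $\mathcal A(x^{\min})\ge\bar a$, and so $x^{\min}\ge\bar x$.

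Every limit of points of $\Omega_j$ is thus the endpoint of a frozen backward orbit with opinion $\bar x$. By Steps 1 and 2, this endpoint is $\bar z$. For large $j$ the trajectory therefore enters the neighborhood of Step 3 and converges, which is a contradiction. ∎

## IV. Examples

**Example 1 (the earlier criteria).** Theorem 2(ii) of [1] asserts uniqueness and global stability when $\rho(M(x^*))>1$ and
$$\max_i\frac{\beta_i}{\delta_i}\Big[1+\frac{\gamma_i+\delta_i}{m_i}+\frac{\gamma_i(1+\theta_i)}{m_i^2}\frac{\xi_{\max}}{1-\lambda_{\max}}\Big]\frac{\delta_{\min}}{\delta_{\max}}\le1, \tag{20}$$
where $m_i$ is the minimum of $\phi_i$ on $[x_i^*,x_i^\diamond]$. Take $n=2$ and
$$W=\begin{pmatrix}0.99&0.01\\0.01&0.99\end{pmatrix},\quad \tilde W=I,\quad \lambda_i=x_i^0=\tfrac12,\quad \xi=(0.4,0),$$
$$\gamma_i=\theta_i=0.4,\quad \delta=(0.025,10^{-4}),\quad \beta=20\delta .$$
Then $x^*=(0.1,0.5)$ and $r_i(x_i)=20x_i^2$. Since $r_2(x_2^*)W_{22}=4.95$, we have $\rho(M(x^*))>1$. The left side of (20) equals $0.389$.

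At $a=(0.01,1)$, we have $T_1(a)\le20(0.116)^2(0.02)<0.01$, so $T(a)\le a$. At $a=(0.5,0)$, we have $1/T_1(a)<1.54$, so $T(a)\ge a$. Proposition 2 gives one ADE with $a_1\le0.01$ and another with $a_1\ge0.5$. Thus (20) does not imply uniqueness.

The contraction step in [1] needs the inverse ratio $\delta_{\max}/\delta_{\min}$. With that change, (20) forces $\beta_i<\delta_i$ for all $i$, which contradicts $\rho(M(x^*))>1$.

The criterion of [2, Theorem 2(ii)] requires $\beta_i\le\delta_i+\beta_ix_i\bar h_i$ for all $i$. At a community maximizing $\bar a_i$, we have $\bar h_i\le\bar a_i$ and $\delta_i\le\beta_i\bar s_i$. The right side is then at most $\beta_i(1-\bar d_i)<\beta_i$, so no ADE meets this requirement.

**Example 2 (a unique but unstable ADE).** Take $n=1$, $\lambda=x^0=1/2$ and $\xi=0.4$, so that $x^*=0.1$ and $K=0.8$. For small $\tau_0>0$, let
$$(\beta,\gamma,\theta,\delta)=\tau_0\big(1,\tfrac1{30},\tfrac1{1100},\tfrac3{50}\big).$$
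Then $r(x^*)=550/411>1$, and $(\bar a,\bar d,\bar x)=(1/40,19/40,3/25)$ is an ADE.

With $a=(x-x^*)/K$, the expression $x^2(a/T(a)-1)$ is a cubic in $x$ with positive leading coefficient. It is positive at $0$ and negative at $x^*$. It therefore has exactly one root above $x^*$, and this root is simple. So the ADE is unique and $T'(\bar a)<1$.

The Jacobian $J$ of (2)–(3) at this ADE satisfies
$$J-I=\begin{pmatrix}-0.003\tau_0&-0.003\tau_0&0.0125\tau_0\\0.0592\tau_0&-0.0048\tau_0&-\frac{43}{2640}\tau_0\\0.4&0&-0.5\end{pmatrix}.$$
As $\tau_0\to0$, a Schur complement shows that $\tau_0^{-2}\det(J-(1+\tau_0\zeta)I)$ converges locally uniformly to $-\frac12\det(J_0-\zeta I)$. Here $J_0$ is a $2\times2$ matrix with trace $-0.003+0.01-0.0048>0$. By Hurwitz's theorem, $J$ has an eigenvalue $1+\tau_0\zeta$ with $\operatorname{Re}\zeta>0$ for all small $\tau_0$.

The ADE is thus unstable at $\varepsilon=1$, while Theorem 2 makes it GAS for small $\varepsilon$. The slowness hypothesis cannot be dropped.

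**Example 3 (networks of any size).** Let $W,\tilde W$ be doubly stochastic. Take identical communities with $\lambda=1/2$, $\xi=0.005$, $x^0=199/396$ and $(\beta,\gamma,\theta,\delta)=10^{-3}(8,1.5,1,1)$. The uniform state $(\bar a,\bar d,\bar x)=(1/4,1/2,1/2)$ is an ADE, and $r(x^*)>1$. Here $\pi=\mathbf 1$, $\tau=0.008$, $\mu=1/2$ and $\kappa=0.02/0.4925$. Hence (11) holds and this ADE is GAS, although the left side of (20) exceeds $8$.

**Example 4 (the coefficient of $\kappa$).** Take $n=1$, $x^*=0.1$, $K=0.14$ and $(\beta,\gamma,\theta,\delta)=\tau_0(20,10,10/9,1)$. At the AFE we have $\rho(M(x^*))=1$, $\mu=1$ and $\kappa=1.4\sqrt2<2$. The function $a/T(a)$ extends to $a=0$ with value $1$ and derivative $2-0.14\cdot140/9<0$. By Proposition 2(ii), an ADE exists for every admissible $\tau_0$, so the AFE is not GAS. Letting $\tau_0\to0$ shows that the coefficient $8$ in (11) cannot be replaced by $1/2$.

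## V. Conclusion

For small transition rates and $x^\diamond<\mathbf 1$, the invasion threshold governs the global dynamics when opinion feedback is weak. When opinions are slow, the equilibrium equations decide global stability at any feedback strength, outside two borderline cases. The constant policies of [1] only modify $x^0$, $\beta$ or $\delta$. Condition (11) can therefore replace (20) in their design, provided the modified parameters satisfy our assumptions.

Global stability of the ADE for large transition rates is not settled here, even without feedback. The constants in (11) are not optimized, and the bound $\varepsilon_0$ in Theorem 2 is not explicit.
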